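\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\independent}{\perp\mkern-9.5mu\perp}
\newcommand{\E}{\mathbb{E}}

\title{A short proof that immunological and behavioral effects of vaccination are identified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who know their vaccination status may behave differently from participants in a blinded trial. Stensrud, Nevo and Obolski gave conditions under which their risk can still be identified from the blinded trial, if it records which treatment each participant believes they received. They derived two formulas, without and with adjustment for a side effect, by separate stratification arguments. Here we obtain both formulas from a single four-step argument. It rests on a set inclusion: the people who share a treatment and a belief include the entire unobserved arm of interest, together with part of an observed arm. The proof dispenses with one of the original positivity conditions and allows covariates and side effects of any type. Small examples show that none of the remaining assumptions can be omitted.
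\end{abstract}

\section{Introduction}

A vaccine can change the risk of infection by inducing immunity, and also by changing what its recipients do. Blinded trials aim to isolate the first mechanism, whereas vaccination programs act through both. The risks reported in a trial therefore need not be those that matter for policy \cite{sno,goncalves}.

Stensrud et al.\ \cite{sno} addressed this gap by treating the message about vaccination status as a second intervention. Their main results, Propositions 1 and 2 in \cite{sno}, express the mean outcome under any treatment and message in terms of data from a blinded trial in which beliefs are measured. Axelrod et al.\ \cite{axelrod} later derived bounds for settings where belief and infection have unmeasured common causes.

The original proofs are elementary, but involve a good deal of bookkeeping. Each begins in a hypothetical four-arm trial, expands a counterfactual mean over covariate strata, and converts the resulting factors into quantities from the blinded trial. The second proof repeats the first with a further expansion over the side effect.

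In this article we show that the bookkeeping can be avoided by pooling everyone with the same treatment and belief, whatever message they were given. First, we prove both results at once, using one regression function in this pooled group. Second, we apply the same argument to continuous beliefs, and show by examples that every assumption is needed.

\section{Preliminaries}

We use the notation of \cite{sno}. The treatment $A$ equals $1$ for vaccine and $0$ for control. The message $M$ equals $1$ or $0$ for a participant who is told that they are vaccinated or unvaccinated, respectively, and $-1$ for one who is blinded. The belief $B\in[0,1]$ measures how sure the participant is of being vaccinated; binary $B$ is the leading case. The outcome $Y$ is integrable, for example an indicator of disease. Its counterfactual value under treatment $a$ and message $m$ is $Y^{a,m}$. As in \cite{sno}, there is no interference, and consistency holds: $Y=Y^{a,m}$ when $A=a$ and $M=m$.

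Let $L$ denote baseline covariates and $S$ a side effect, and write
\[
X=(L,S).
\]
The domains of $L$ and $S$ are arbitrary. In particular $S$ may be constant, which gives the analysis that ignores side effects. Relations between random variables or events are understood to hold with probability one.

\section{Target trials and identification}

\subsection{The blinded trial and the six-arm trial}

The data come from a blinded two-arm trial $\mathcal{T}_{II^B}$, which randomizes $A$, fixes $M=-1$ and records $(X,A,B,Y)$. Probabilities and expectations without subscripts refer to this trial and its source population.

Following \cite{sno}, the assumptions are stated in a hypothetical six-arm trial $\mathcal{T}_{VI}$, which randomizes both $A$ and $M$ in the same population. Every arm $(a,m)$, that is, every event $\{A=a,M=m\}$, has positive probability. We write $\E_{VI}$ for expectation in this trial, and
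\[
\E_{a,m}(\,\cdot\,)=\E_{VI}(\,\cdot\mid A=a,M=m).
\]
The arm $(a,-1)$ has the same distribution as the arm $A=a$ of the blinded trial. Randomization makes $(A,M)$ independent of $L$ and of the counterfactuals. Thus $L$ has the same distribution in all arms and, by consistency,
\begin{equation}
\E(Y^{a,m})=\E_{a,m}(Y). \label{eq:design}
\end{equation}

Our targets are the four means $\E(Y^{a,m})$ with $a,m\in\{0,1\}$. Varying $a$ alone gives the immunological contrasts of \cite{sno}, varying $m$ alone gives the behavioral contrasts, and comparing $(1,1)$ with $(0,0)$ gives the total effect. From now on we fix $a,m\in\{0,1\}$.

\subsection{Identification based on a shared belief}

The first assumption says that participants believe what they are told.

\begin{assumption}[Belief determinism]\label{ass:belief}
In $\mathcal{T}_{VI}$, $B=M$ whenever $M\in\{0,1\}$.
\end{assumption}

The second restricts the information that the message carries about the outcome and the side effect.

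\begin{assumption}[Dismissible component conditions]\label{ass:dismiss}
In $\mathcal{T}_{VI}$,
\begin{align}
Y&\independent M\mid L,S,A,B, \label{eq:Y}\\
S&\independent M\mid L,A. \label{eq:S}
\end{align}
\end{assumption}

The third requires that the belief $m$ occurs under blinding in every stratum of $X$.

\begin{assumption}[Positivity]\label{ass:pos}
In the arm $A=a$ of $\mathcal{T}_{II^B}$,
\[
\Pr(B=m\mid X,A=a)>0.
\]
\end{assumption}

Under these assumptions, the target is an average of an observed regression function over an observed arm.

\begin{proposition}\label{prop:main}
Let $\mu(x)=\E(Y\mid X=x,A=a,B=m)$. Under Assumptions \ref{ass:belief}--\ref{ass:pos},
\begin{equation}
\E(Y^{a,m})=\E\{\mu(X)\mid A=a\}. \label{eq:main}
\end{equation}
For discrete $L$ and $S$, summing over strata of positive probability, this reads
\begin{equation}
\begin{split}
\E(Y^{a,m})=\sum_{l,s}&\ \E(Y\mid L=l,A=a,S=s,B=m)\\
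&\times\Pr(S=s\mid L=l,A=a)\Pr(L=l).
\end{split}\label{eq:sum}
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:main}, and its idea is the following. Among people who received $a$ and believe $m$, the mean outcome given $X$ does not depend on the message. Those who were told $m$ make up the whole target arm. Those who were told nothing are observed, and so reveal this conditional mean. It remains to average over $X$, whose distribution is unaffected by the message.

Proposition \ref{prop:main} contains both results of \cite{sno}. Our Assumptions \ref{ass:belief} and \ref{ass:dismiss} are their Assumptions 1 and 7, and our Assumption \ref{ass:pos} follows from the second line of their Assumption 8. Hence \eqref{eq:sum} gives their Proposition 2, without its requirement that both values of $S$ occur in every stratum. Now take $S$ constant. Then \eqref{eq:S} is automatic, \eqref{eq:Y} is their Assumption 3, and positivity follows from their Assumption 4. Formula \eqref{eq:sum} becomes their Proposition 1,
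\[
\E(Y^{a,m})=\sum_l \E(Y\mid L=l,A=a,B=m)\Pr(L=l).
\]

\subsection{Continuous beliefs}

Stensrud et al.\ prove their results for binary $B$, and remark that they also apply to continuous $B$. Proposition \ref{prop:main} covers any belief on $[0,1]$ that satisfies Assumption \ref{ass:pos}. If blinded participants are never completely certain, the formula can instead be read as a limit.

\begin{proposition}\label{prop:cont}
Let Assumptions \ref{ass:belief} and \ref{ass:dismiss} hold. Suppose that
\[
\Pr(|B-m|\le 1/k\mid X,A=a)>0 \quad\text{for } k=1,2,\dots,
\]
and that $\E_{VI}(Y\mid X=x,A=a,B=b)$ has a version $g(x,b)$ which, for each $x$, is continuous at $b=m$. Then \eqref{eq:main} holds with
\[
\mu(X)=\lim_{k\to\infty}\E(Y\mid X,A=a,|B-m|\le 1/k).
\]
\end{proposition}

The proof is in Appendix \ref{app:cont}. Section \ref{sec:expos} shows that the continuity condition cannot be omitted.

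\section{Examples}\label{sec:examples}

In the examples below, $L$ is constant and the treatment has no effect. We specify the distribution in each arm. A corresponding six-arm trial is obtained by drawing one counterfactual vector per arm and then randomizing.

\subsection{Violations of belief determinism and dismissibility}

Let $S$ be a fair coin and $Y=SB$ in every arm. Under blinding let $B$ be an independent fair coin, and otherwise let $B=M$. All the assumptions hold, and for $m=1$ both sides of \eqref{eq:main} equal $1/2$.

Now change one of these rules in the arms with $M=1$ only. Setting $B=0$ violates Assumption \ref{ass:belief}, setting $Y=0$ violates \eqref{eq:Y}, and setting $S=0$ violates \eqref{eq:S}. In each case the other conditions still hold and the blinded data are unchanged. The right side of \eqref{eq:main} therefore remains $1/2$, while the left side falls to $0$.

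\subsection{A violation of positivity}\label{sec:expos}

Let $S$ be constant. Under blinding, let $B$ be uniform on $(0,1)$ and $Y=0$. In the other arms, let $B=M$ and let $Y$ be Bernoulli with mean $\theta$. Assumption \ref{ass:belief} holds, and so does Assumption \ref{ass:dismiss}, because $M$ is a function of $B$. Yet $\E(Y^{a,m})=\theta$, and the distribution of the blinded data does not depend on $\theta$. Thus Assumption \ref{ass:pos} cannot be dropped, nor can it simply be replaced by positivity of a density.

\section{Discussion}

Both identification results of Stensrud et al.\ follow from considering the people who share a treatment and a belief. The original derivations \cite[Web Appendix D]{sno} consist of seven and nine equalities, respectively. Our proof replaces the two of them by the three equalities in \eqref{eq:chain} and one step that identifies a regression function. It does not introduce the four-arm trial, condition a counterfactual on covariates, or expand successively over $L$ and $S$. Each condition is invoked once, and Section \ref{sec:examples} shows that every proof must invoke it. Positivity enters only in the last step, which is why continuous beliefs require only that step to be changed.

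The gain lies in economy of argument, and we claim no new identification principle. The estimands, the assumptions and the six-arm trial are due to \cite{sno}, who built on the treatment decompositions of Robins and Richardson \cite{rr}; see also \cite{didelez,rrs}. The use of \eqref{eq:Y} to equate outcome regressions under two messages is also theirs, and the average in \eqref{eq:main} underlies an estimator in their Web Appendix E. Averaging a regression function over a covariate distribution is classical standardization \cite{rosenbaum}, the simplest case of the g-formula of Robins \cite{robins}.

The closest general argument is that of Dawid and Didelez \cite[Section 5]{dawid}. Fix $A=a$, and read $M$ as their regime indicator, $X$ as their covariate and $B$ as their action. Assumption \ref{ass:dismiss} and randomization then give their simple stability condition, and the discrete formula \eqref{eq:sum} is a one-stage instance of their G-recursion. We share with them the idea of a conditional distribution common to all regimes. Restricting to a single belief at the outset removes the need for a factorization of the joint distribution or a recursion over histories, and our proof does not rely on their results.

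A shorter proof does not make the assumptions more credible. In particular, \eqref{eq:Y} will generally fail if an unmeasured trait affects both belief and infection, in which case the bounds in \cite{axelrod} are an alternative.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
In $\mathcal{T}_{VI}$, let $G=\{A=a,B=m\}$. By \eqref{eq:Y}, $\E_{VI}(Y\mid X,A,B,M)$ does not depend on $M$, so on $G$ it is a function $h(X)$ of $X$ alone. Hence $h$ is the regression of $Y$ on $X$ in each of the two groups
\[
G\cap\{M=m\}\qquad\text{and}\qquad G\cap\{M=-1\}.
\]

By Assumption \ref{ass:belief}, the first group is the whole arm $(a,m)$, so $Y$ and $h(X)$ have the same mean in that arm. Moreover, $X$ has the same distribution in the arms $(a,m)$ and $(a,-1)$: this holds for $L$ by randomization, and for $S$ given $L$ by \eqref{eq:S}. Together with \eqref{eq:design}, these two facts give
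\begin{equation}
\E(Y^{a,m})=\E_{a,m}(Y)=\E_{a,m}\{h(X)\}=\E\{h(X)\mid A=a\}. \label{eq:chain}
\end{equation}

The second group consists of the blinded participants with $A=a$ and $B=m$, so $h(X)=\mu(X)$ in that group. Equivalently, with $I$ denoting an indicator,
\[
\E\big[\,I\{h(X)\ne\mu(X)\}\Pr(B=m\mid X,A=a)\,\big|\,A=a\big]=0.
\]
By Assumption \ref{ass:pos}, $h(X)=\mu(X)$ throughout the blinded arm $A=a$, and \eqref{eq:chain} becomes \eqref{eq:main}. For discrete $X$, writing this expectation as a sum gives \eqref{eq:sum}, since $L$ is independent of $A$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cont}}\label{app:cont}

\begin{proof}
The derivation of \eqref{eq:chain} did not use Assumption \ref{ass:pos}, and we may take $h(x)=g(x,m)$ there. By \eqref{eq:Y}, $g$ is also the regression of $Y$ on $(X,B)$ in the blinded arm $A=a$. Hence
\[
\E(Y\mid X,A=a,|B-m|\le 1/k)=\E\{g(X,B)\mid X,A=a,|B-m|\le 1/k\}.
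\]
The right side is an average of values $g(X,b)$ with $|b-m|\le 1/k$. By continuity it converges to $g(X,m)=h(X)$. Thus the limit $\mu(X)$ exists and equals $h(X)$, and \eqref{eq:chain} gives \eqref{eq:main}.
\end{proof}

\end{document}
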